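\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Rrem}{R_{\mathrm{rem}}}
\newcommand{\sigIF}{\sigma^2_{\mathrm{IF}}}
\newcommand{\VarSand}{\widehat{\mathrm{Var}}_{\mathrm{Sand}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\ind}{\mathbf 1}
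\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{When Can a Second-Order Remainder Have First-Order Variance?\\
Sharp Rates for Convex Nuisance Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sandwich variance of a doubly robust estimator omits the variance of the product remainder. Li and Wu (2026) study the regime in which this omission matters, and associate it with nuisance errors of order $n^{-1/4}$. We ask at which rates the regime can occur when the nuisances are fitted by convex penalized risk minimization. For learners whose in-sample and population errors are of orders $r_1$ and $r_2$, and under a curvature condition that we verify for a bounded lasso, we show that $n$ times the remainder variance vanishes if $r_1r_2(r_1+r_2)=o(n^{-1/2})$. The boundary for variance is therefore $n^{-1/6}$. For strongly convex objectives, the condition weakens to $r_1r_2^2=o(n^{-1/2})$ when the second learner is least squares with a continuous response, and to consistency alone when both learners are of this kind. An exactly unbiased estimator with a binary treatment shows that neither rate condition can be improved. The bounds are finite-sample and allow the learners to share their training data. Under these conditions the sandwich is consistent, the cross-fitted estimator is asymptotically normal about its mean, and undercoverage is due only to bias. At rate $n^{-1/4}$, convex stacking keeps the remainder variance negligible, whereas hold-out selection need not.
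\end{abstract}

\section{Introduction}

The error of a cross-fitted doubly robust estimator splits into an influence-function average and a remainder,
\begin{equation}
 \hat\Psi-\Psi(P_0)=\bar D_n+\Rrem,\qquad \bar D_n=\frac1n\sum_{i=1}^nD^*(O_i).
 \label{eq:vm}
\end{equation}
The main part of $\Rrem$ is an inner product of two nuisance errors. If these have sizes $r_1$ and $r_2$, the Cauchy--Schwarz inequality bounds it by $r_1r_2$, and the product-rate condition $r_1r_2=o(n^{-1/2})$ makes it negligible \citep{chernozhukov2018}. This argument controls the mean and the variance of the remainder together.

\citet{liwu2026} separate the two. In their \emph{near-boundary regime}, $n\Var(\Rrem)\to c_R>0$, so the sandwich can be too small for an unbiased estimator. They motivate the regime by the product-rate boundary $r_1=r_2=n^{-1/4}$, while noting that these rates do not imply $c_R>0$. In their Gaussian example with $c_R>0$, the nuisance errors do not vanish. This leaves a prior question: how slowly must ordinary learners converge before the remainder can fluctuate on the scale $n^{-1/2}$?

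We answer this for convex penalized risk minimization. The inner product of the errors of two such learners is much less variable than its size suggests. At the product-rate boundary $c_R=0$, unless a learner is inconsistent on its own training points or its objective has nearly flat directions. With comparable in-sample and population errors, the regime first becomes possible at $n^{-1/6}$. The answer also depends on the type of response. For strongly convex least squares, the regime occurs at that rate with a binary response, and at no rate of consistency with two continuous responses. Table~\ref{tab:main} lists the conditions.

Earlier calculations beyond the product rate use an explicit form for the first step. \citet{cattaneo2018} treat kernels, \citet{cattaneo2019} treat linear regression with many covariates, and \citet{mcclean2024} give detailed results for linear smoothers fitted on separate samples. \citet{jiang2025} and \citet{loureiro2022} obtain exact proportional-dimension limits in Gaussian models. Higher-order corrections, such as that of \citet{chernozhukov2026}, change the estimator. We keep the usual estimator and assume neither a linearization of the learners nor a parametric law for the covariates.

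The closest mathematical work concerns a single convex fit. \citet{chatterjee2014} shows that the error norm of constrained least squares concentrates. \citet{vandegeer2017} treat the penalized excess risk for general losses under a second-order margin condition, and give a sharper Lipschitz argument for fixed designs with Gaussian noise. \citet{kur2023} bound the variance of the fitted function in random designs. The scale $(r/\sqrt n)^{1/2}$ behind our exponent $1/6$ already appears in the first two papers. These results do not control the angle between the errors of two different learners trained on the same random design, and the remainder depends on that angle. Our proofs borrow three known devices: perturbation of an optimal value, familiar from spin glasses \citep{panchenko2013}; stability of strongly convex minimizers \citep{bousquet2002}; and the leave-one-out lemma of \citet{craven1979}.

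The results concern variance. The bias can still be of order $r_1r_2$, and we do not claim that Wald intervals are valid when it is.

\section{Setup and Convex Nuisance Learners}
\label{sec:setup}

\subsection{The bilinear remainder}

Let $O_1,\dots,O_n$ be i.i.d.\ from $P_0$, and let $\|\cdot\|$ and $\ip\cdot\cdot$ be the norm and inner product of $L^2(P_0)$. Functions may be vector-valued, and $|\cdot|$ is the Euclidean norm. The law, classes and penalties may depend on $n$. A constant $B\ge1$ does not, and each condition below remains true when $B$ is enlarged. We assume throughout that minima are attained and that minimizers and suprema are measurable.

\begin{definition}[Convex Learner]
\label{def:convex}
For $k=1,2$, a convex learner of the nuisance $\eta_k^0$ returns a minimizer $\hat\eta_k$ of
\[
 M_k(f)=\frac1n\sum_{i\in I_k}\ell_k\{f(O_i),O_i\}+\Omega_k(f),\qquad f\in\cF_k .
\]
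The training set $I_k$ is fixed, with $|I_k|\ge n/B$. The class $\cF_k$ and the real-valued penalty $\Omega_k$ are deterministic and convex. The members of $\cF_k$ and $\eta_k^0$ take values in a convex set $\cZ_k\subset\{|z|\le B\}$, on which $z\mapsto\ell_k(z,o)-|z|^2/B$ is convex.
\end{definition}

Squared and logistic losses qualify. The sets $I_1$ and $I_2$ may overlap or coincide, and $\eta_k^0$ need not belong to $\cF_k$.

\begin{definition}[Bilinear Remainder]
For $k=1,2$, let $u_k(z,o)$ be $B$-Lipschitz in $z\in\cZ_k$, with $u_k\{\eta_k^0(o),o\}=0$. Write $u_k(f)$ for the function $o\mapsto u_k\{f(o),o\}$, and put
\[
 \cR(f_1,f_2)=\ip{u_1(f_1)}{u_2(f_2)},\qquad R=\cR(\hat\eta_1,\hat\eta_2).
\]
\end{definition}

For example, consider the mean of an outcome $Y$ that is missing at random, with indicator $\Delta$, covariates $W$, propensity $g$ and outcome regression $Q$. Take $\eta_1=\operatorname{logit}g(W)$ and $\eta_2=\Delta Q(W)$, with $u_1=1-g^0(W)(1+e^{-z})$ and $u_2=\{z-\Delta Q^0(W)\}/g^0(W)$. Then $R=P_0\{(1-g^0/\hat g)(\hat Q-Q^0)\}$ is the remainder of the augmented inverse probability weighted estimator.

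\subsection{Regularity Conditions}

Write $\|f\|_{n,k}^2=n^{-1}\sum_{i\in I_k}|f(O_i)|^2$.

\begin{assumption}[Population and In-Sample Rates]
\label{ass:rate}
For $k=1,2$ and numbers $n^{-1/2}\le r_k\le q_k\le1$,
\[
 \EE\|\hat\eta_k-\eta_k^0\|^4\le Br_k^4,\qquad
 \EE\|\hat\eta_k-\eta_k^0\|_{n,k}^2\le Bq_k^2 .
\]
\end{assumption}

We use moments because rates in probability do not control variances \citep[Corollary~4.1]{liwu2026}. Typically $q_k$ and $r_k$ have the same order. They differ for learners that overfit their training responses and still predict well.

\begin{definition}[Curvature Slack]
For a fixed constant $A\ge1$, put $\rho_k=(\EE\hat\rho_k^4)^{1/4}$, where
\[
 \hat\rho_k^2=\sup_{f\in\cF_k}\bigl[\|f-\hat\eta_k\|^2-A\{M_k(f)-M_k(\hat\eta_k)\}\bigr].
\]
\end{definition}

The slack measures how far the fit can move in $L^2(P_0)$ without a proportionate rise in its objective. It plays the role of the lower isometry remainder in \citet{kur2023}. Below, $C$ depends only on $A$, $B$ and, where relevant, the numbers of folds and library members.

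\section{Finite-Sample Bound for the Remainder Variance}

\subsection{The variance inequality}

Cauchy--Schwarz gives $n\Var(R)\le Cnr_1^2r_2^2$. For convex learners, one of the two squared errors can be replaced by a smaller quantity.

\begin{theorem}[Remainder Variance of Convex Learners]
\label{thm:main}
Suppose Assumption~\ref{ass:rate} holds and both losses are $B$-Lipschitz in $z\in\cZ_k$. Then
\begin{equation}
 n\Var(R)\le C\bigl\{r_2^2(\sqrt n\,q_1+n\rho_1^2)+r_1^2(\sqrt n\,q_2+n\rho_2^2)\bigr\}.
 \label{eq:main}
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See Supplement S1.\par\medskip

The proof couples the two training problems by adding $t\cR$ to a weighted sum of their objectives. The optimal value of the coupled problem concentrates for each small $t$, and its difference quotient in $t$ approximates $R$.

\begin{corollary}[The Product-Rate Boundary and the Variance Boundary]
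\label{cor:boundary}
Under the conditions of Theorem~\ref{thm:main}, $n\Var(R)\to0$ in each of the following cases.
\begin{enumerate}[label=\roman*.]
\item For both learners, $r_k=n^{-1/4}$, $q_k\to0$ and $\rho_k=o(r_k)$.
\item For both learners, $q_k=O(r_k)$ and $\rho_k=O(r_k^2)$, and $r_1r_2(r_1+r_2)=o(n^{-1/2})$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i) the bound is $C\sum_k(q_k+\rho_k^2/r_k^2)$. In case (ii) it is $O(a_n+a_n^2)$, with $a_n=\sqrt n\,r_1r_2(r_1+r_2)$.
\end{proof}

\subsection{The size of the slack}

We now bound the slack for a real-valued learner, omitting the index $k$. With independent random signs $\varepsilon_i$ and $m=|I|$, let
\[
 \Rad=\sup_{o_1,\dots,o_m}\EE\sup_{f\in\cF}\Bigl|\frac1m\sum_{i=1}^m\varepsilon_if(o_i)\Bigr|
\]
be the worst-case Rademacher complexity of its class.

\begin{proposition}[Slack for Standard Learners]
\label{prop:slack}
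Suppose the loss is $B$-Lipschitz. The following hold for large enough constants in Assumption~\ref{ass:rate} and in the definition of the slack.
\begin{enumerate}[label=\roman*.]
\item For every convex penalty, $\rho^2\le C(\Rad^2\log^3n+n^{-1}\log n)$. If $\Omega=0$ and $\eta^0\in\cF$ minimizes the expected loss over $\cF$, one may take $r^2=q^2=\min(1,\Rad+n^{-1/2})$.
\item Let $\cF$ consist of the linear functions $f_\beta=x^\top\beta$, $\beta\in\mathbb R^p$, with values in $\cZ$, and let $\Omega=\lambda\|\beta\|_1$. Suppose the loss is differentiable, $\EE XX^\top$ has eigenvalues at least $1/B$, and $\eta^0=f_{\beta^0}$ has at most $s$ nonzero coefficients, where $n^{-1}\le s\lambda^2\le1$. Suppose that, with probability at least $1-n^{-4}$,
\begin{equation}
\begin{gathered}
 \Bigl\|\frac1n\sum_{i\in I}\partial_z\ell\{\eta^0(O_i),O_i\}X_i\Bigr\|_\infty\le\frac\lambda2,\\
 \|f_v\|^2\le B\bigl(\|f_v\|_n^2+\lambda^2\|v\|_1^2\bigr)\quad\text{for all }v\in\mathbb R^p .
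\end{gathered}
 \label{eq:lasso}
\end{equation}
Then one may take $r^2=q^2=s\lambda^2$, and $\rho\le Cr^2$.
\end{enumerate}
\end{proposition}
\noindent\emph{Proof.} See Supplement S2.\par\medskip

By part (i), two correctly specified constrained learners have $n\Var(R)\to0$ whenever both classes satisfy $\Rad=o(n^{-1/3}/\log n)$. This covers regression over a fixed $\ell_1$ ball with polynomially many bounded covariates, with no sparsity or eigenvalue condition. The rate bound there is $(\log p/n)^{1/4}$, which misses the product-rate condition.

The events in \eqref{eq:lasso} are the usual gradient and restricted eigenvalue events for bounded sub-Gaussian designs, with $\lambda$ a large multiple of $\{\log(pn)/n\}^{1/2}$; see \citet{loh2012}. For two such lasso fits, the product-rate condition requires $s\log(pn)=o(n^{1/2})$. Their remainder variance is negligible for $s\log(pn)=o(n^{2/3})$.

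\section{Continuous Responses}
\label{sec:cont}

The term $\sqrt n\,q_1r_2^2$ in \eqref{eq:main} reflects fluctuation of the first fit along the error of the second, and the term $\sqrt n\,q_2r_1^2$ reflects the reverse. Each term disappears if the fluctuating fit has a continuous response. In this section all functions are real-valued.

\begin{definition}[Continuous Learner]
\label{def:cont}
Learner $k$ is \emph{continuous} if there are components $(X_k,Y_k)$ of $O$ such that the members of $\cF_k$ depend only on $X_k$, the loss is $(Y_k-z)^2$, $\EE Y_k^4\le B$, and $\cZ_k$ is an interval of length at least $1/B$. In addition, given $X_k$, the response has a density that is at least $1/B$ on $\cZ_k$, and
\[
 \Var\{F(Y_k)\mid X_k\}\le B\,\EE\{F'(Y_k)^2\mid X_k\}\quad\text{for all Lipschitz }F .
\]
\end{definition}

Regression with Gaussian errors qualifies if the conditional variance is bounded above and below. In the missing-outcome example, take $X_2=(\Delta,W)$ and assign an independent normal response when $\Delta=0$, which does not affect the fit.

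\begin{assumption}[Population Strong Convexity]
\label{ass:strong}
Let $M_k^{-i}$ be $M_k$ with the term for observation $i$, if any, removed. For each $k$ and $i$, with probability at least $1-n^{-3}$, the map $f\mapsto M_k^{-i}(f)-\|f\|^2/B$ is convex on $\cF_k$.
\end{assumption}

By matrix concentration \citep{tropp2015}, this holds for large $n$ if $\cF_k$ lies in the span of $p$ orthonormal features $\phi$ with $\sup|\phi|^2\log(pn)=o(n)$. It also holds under a kernel ridge penalty with a bounded kernel and $n\lambda/\log n\to\infty$. Any further convex constraints or penalties may be added.

\begin{theorem}[Remainder Variance with Continuous Responses]
\label{thm:cont}
Suppose Assumptions~\ref{ass:rate} and~\ref{ass:strong} hold and learner~2 is continuous.
\begin{enumerate}[label=\roman*.]
\item If $\ell_1$ and $\partial_zu_1$ are $B$-Lipschitz in $z$, then
\[
 n\Var(R)\le C(\sqrt n\,q_1r_2^2+q_1+q_2).
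\]
\item If instead learner~1 is also continuous, then
\[
 n\Var(R)\le C(q_1+q_2).
\]
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Supplement S3.\par\medskip

Thus, if a continuous outcome is learned at rate $n^{-1/4}$, the propensity learner may converge arbitrarily slowly. No concentration inequality for the covariates is needed beyond Assumption~\ref{ass:strong}. Deleting an observation from a least squares fit is equivalent to moving its response to the leave-one-out prediction, so smoothness in the responses also controls the randomness of the design.

\begin{remark}[Jittering]
Adding independent standard normal noise to a binary training response leaves its regression function unchanged. The resulting normal mixtures have a uniformly bounded Poincar\'e constant \citep{bardet2018}, so they satisfy Definition~\ref{def:cont}. Part (ii) then applies to least squares fitted to the jittered response, with $q_1$ the rate of that fit.
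\end{remark}

\section{Sandwich Consistency: Sharp Rate Conditions}

\subsection{Sufficiency}

Split the sample into a fixed number $K\ge2$ of equal folds. Let $\hat\eta^{(v)}$ be trained outside fold $v$, and let $v(i)$ be the fold of observation $i$. The cross-fitted estimator $\hat\Psi$ is the mean of the scores $d_{\hat\eta^{(v(i))}}(O_i)$, and $n\VarSand$ is their sample variance.

\begin{assumption}[Doubly Robust Score]
\label{ass:score}
For $\eta\in\cF_1\times\cF_2$ and for $\eta=\eta^0$, we have $P_0d_\eta=\Psi(P_0)+\cR(\eta)$ and $\|d_\eta-d_{\eta^0}\|\le B\sum_k\|\eta_k-\eta_k^0\|$. The function $D^*=d_{\eta^0}-\Psi(P_0)$ has fixed variance $\sigIF>0$ and fourth moment at most $B$.
\end{assumption}

\begin{theorem}[Sandwich Consistency Beyond the Product Rate]
\label{thm:sand}
Suppose Assumption~\ref{ass:score} holds and $r_1+r_2\to0$. Suppose that, in each fold, Theorem~\ref{thm:main} or~\ref{thm:cont} applies with a bound tending to zero. Then $n\Var(\Rrem)\to0$,
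\[
 \frac{\VarSand}{\Var(\hat\Psi)}\xrightarrow{P}1,\qquad
 \frac{\hat\Psi-\EE\hat\Psi}{\VarSand^{1/2}}\Rightarrow N(0,1).
\]
With $\beta_n=\sqrt n\{\EE\hat\Psi-\Psi(P_0)\}/\sigma_{\rm IF}$, the interval $\hat\Psi\pm z\VarSand^{1/2}$ has coverage $\Phi(z-\beta_n)-\Phi(-z-\beta_n)+o(1)$.
\end{theorem}
\noindent\emph{Proof.} See Supplement S4.\par\medskip

Coverage therefore tends to the nominal level exactly when $\beta_n\to0$. Replacing the sandwich by any other consistent variance estimator leaves the coverage asymptotically unchanged.

\subsection{Necessity}

Let $X$ be uniform on $[0,1]$, let $Y_1$ be a random sign, and let $Y_2$ be either a random sign or standard normal, all independent. The target is $\Psi=\EE\Cov(Y_1,Y_2\mid X)$, with score $d_\eta=\{Y_1-\eta_1(X)\}\{Y_2-\eta_2(X)\}$. At this fixed law, $\eta_1^0=\eta_2^0=0$, $\cR(\eta)=\ip{\eta_1}{\eta_2}$ and $\sigIF=1$.

\begin{theorem}[Attainment of the Near-Boundary Regime]
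\label{thm:sharp}
Let $n^{-1/2}\le r_k\le q_k\le1$ and $r_k\to0$ for $k=1,2$. Suppose
\[
 \kappa_n:=\min\bigl(\sqrt n\,q_1r_2^2,\ nr_1^2r_2^2\bigr)
\]
is bounded away from zero. There are convex least squares learners that satisfy Assumptions~\ref{ass:rate}, \ref{ass:strong} and~\ref{ass:score}, have $\rho_1=\rho_2=0$, and give
\[
 \EE\hat\Psi=\Psi(P_0),\qquad n\Cov(\bar D_n,\Rrem)\to0,\qquad n\VarSand\xrightarrow{P}1 .
\]
They can be chosen to have either of the following properties.
\begin{enumerate}[label=\roman*.]
\item $\liminf_n n\Var(\Rrem)/\kappa_n>0$.
\item If $\kappa_n\to\infty$, then for any prescribed $c_R>0$,
\[
 n\Var(\Rrem)\to c_R,\qquad \sqrt n\{\hat\Psi-\Psi(P_0)\}\Rightarrow N(0,1+c_R).
\]
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Supplement S5.\par\medskip

When both responses are binary, the roles of the learners can be exchanged. Hence, for zero slack, the smaller of \eqref{eq:main} and the Cauchy--Schwarz bound gives the exact worst-case order whenever it stays away from zero. With a normal $Y_2$, the theorem shows that the first term in Theorem~\ref{thm:cont}(i) is needed. The choice $q_k=r_k=n^{-1/6}$ gives $\kappa_n=1$.

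\begin{table}[htbp]
\centering
\caption{Conditions for sandwich consistency when $q_k\asymp r_k\to0$. The first row assumes $\rho_k=O(r_k^2)$, and the others assume the hypotheses of Theorem~\ref{thm:cont}. If a condition in the first two rows fails, Theorem~\ref{thm:sharp} gives inconsistency along a subsequence.}
\label{tab:main}
\begin{tabular}{lll}
\toprule
Response 1 & Response 2 & Sharp rate condition\\
\midrule
binary & binary & $r_1r_2(r_1+r_2)=o(n^{-1/2})$\\
binary & continuous & $r_1r_2^2=o(n^{-1/2})$\\
continuous & continuous & none\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The conditions at the product-rate boundary]
Neither side condition in Corollary~\ref{cor:boundary}(i) can be dropped. Taking $r_k=n^{-1/4}$ and $q_1=1$ in Theorem~\ref{thm:sharp} gives $\kappa_n=1$, so in-sample consistency is needed. For the slack, let $\cF_1$ contain all measurable functions of $X$ bounded by $n^{-1/4}$, with no penalty, and let $\hat\eta_2=n^{-1/4}$. Off the training points, a minimizer may equal $n^{-1/4}$ times the first training response. Then $R=\pm n^{-1/2}$ with equal probabilities.
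\end{remark}

\section{Extension to Ensembles and Clustered Data}

\subsection{Stacking and selection}

Nuisances are often estimated by combining a library of fits \citep{vanderlaan2007}. Suppose $\eta_k^0=\EE(Y_k\mid X_k)$ with $|Y_k|\le B$. For each $k$, take a library of a fixed number $L$ of convex learners, whose fits are real functions of $X_k$ with values in $\cZ_k$. A hold-out set of at least $n/B$ observations is disjoint from all their training sets. \emph{Stacking} returns the convex combination with the least hold-out squared error, and \emph{selection} returns the best single member.

\begin{proposition}[Ensembles at the Product-Rate Boundary]
\label{prop:stack}
Suppose every library member has a $B$-Lipschitz loss, $r=n^{-1/4}$, $q\to0$ and $\rho=o(r)$. Then the remainder of the two stacked fits satisfies $n\Var(R)\to0$. There are such libraries for which selection gives $\EE R=0$ and $n\Var(R)=1$.
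\end{proposition}
\noindent\emph{Proof.} See Supplement S6.\par

\subsection{Cluster averages}

For $J$ independent clusters of $m$ records, represent a function by its vector of values on a cluster, divided by $\sqrt m$, and represent $u_k$ in the same way. Average the loss over the cluster. The bounds, Lipschitz constants and convexity constants of Section~\ref{sec:setup} are unchanged. Theorem~\ref{thm:main} therefore holds with $n=J$ under arbitrary within-cluster dependence, with a constant that does not depend on $m$.

\section{Discussion}

For convex learners with in-sample consistency and small slack, the remainder at the product-rate boundary is a deterministic shift up to $o_{L^2}(n^{-1/2})$. If the Wald interval then undercovers asymptotically, the estimator is biased. The near-boundary regime of \citet{liwu2026} does occur with consistent nuisances. We have exhibited four sources of it: slow rates with a discrete response, in-sample overfitting, flat objectives, and selection among tied fits.

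Three limitations remain. The learner in Theorem~\ref{thm:sharp} is a worst-case construction, and we do not know whether a lasso with a generic design ever attains the bound. Assumption~\ref{ass:strong} excludes the lasso with more covariates than observations, for which we have only Theorem~\ref{thm:main}. Finally, tuning parameters are deterministic except for the stacking weights, and we have not analyzed the additional fluctuation step of a targeted estimator.

\begin{thebibliography}{99}
\small
\bibitem[Bardet et al.(2018)]{bardet2018} Bardet, J.-B., Gozlan, N., Malrieu, F. and Zitt, P.-A. (2018). Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. \emph{Bernoulli} 24, 333--353.
\bibitem[Boucheron et al.(2013)]{blm2013} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
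\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526.
\bibitem[Cattaneo and Jansson(2018)]{cattaneo2018} Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. \emph{Econometrica} 86, 955--995.
\bibitem[Cattaneo et al.(2019)]{cattaneo2019} Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Rev. Econ. Stud.} 86, 1095--1122.
\bibitem[Chatterjee(2014)]{chatterjee2014} Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Ann. Statist.} 42, 2340--2381.
\bibitem[Chernozhukov et al.(2018)]{chernozhukov2018} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
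\bibitem[Chernozhukov and Shi(2026)]{chernozhukov2026} Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
\bibitem[Craven and Wahba(1979)]{craven1979} Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. \emph{Numer. Math.} 31, 377--403.
\bibitem[Jiang et al.(2025)]{jiang2025} Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2025). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. \emph{Ann. Statist.} 53. arXiv:2205.10198.
\bibitem[Kur et al.(2023)]{kur2023} Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
\bibitem[Li and Wu(2026)]{liwu2026} Li, L. and Wu, P. (2026). Variance inference beyond the sandwich for estimators with second-order remainders. arXiv:2603.14561, November 2026 version.
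\bibitem[Loh and Wainwright(2012)]{loh2012} Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 1637--1664.
\bibitem[Loureiro et al.(2022)]{loureiro2022} Loureiro, B., Gerbelot, C., Refinetti, M., Sicuro, G. and Krzakala, F. (2022). Fluctuations, bias, variance \& ensemble of learners: exact asymptotics for convex losses in high-dimension. arXiv:2201.13383.
\bibitem[McClean et al.(2024)]{mcclean2024} McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
\bibitem[Panchenko(2013)]{panchenko2013} Panchenko, D. (2013). \emph{The Sherrington--Kirkpatrick Model}. Springer.
\bibitem[Srebro et al.(2010)]{srebro2010} Srebro, N., Sridharan, K. and Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
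\bibitem[Tropp(2015)]{tropp2015} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.
\bibitem[van de Geer and Wainwright(2017)]{vandegeer2017} van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. \emph{Sankhy\=a A} 79, 159--200.
\bibitem[van der Laan et al.(2007)]{vanderlaan2007} van der Laan, M. J., Polley, E. C. and Hubbard, A. E. (2007). Super learner. \emph{Stat. Appl. Genet. Mol. Biol.} 6, Article 25.
\end{thebibliography}

\clearpage
\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}

Write $[f]_k^2=\|f\|^2+\|f\|_{n,k}^2$, and write $\|\cdot\|_{L^p}$ for moments over the sample. When $\ell_k$ is Lipschitz we subtract $\ell_k\{\eta_k^0(o),o\}$ from it. This does not change the fit, and it gives
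\begin{equation}
 |\ell_k\{f(o),o\}|\le B|f(o)-\eta_k^0(o)|.
 \label{eq:centered}
\end{equation}
We use two standard facts.

(F1) If $G-\mu N^2$ is convex on a convex set, where $N$ is a Hilbert seminorm, and $\hat f$ minimizes $G$, then $G(f)-G(\hat f)\ge\mu N(f-\hat f)^2$. To see this, compare $G(\hat f)$ with $G\{\hat f+\theta(f-\hat f)\}$ and let $\theta\downarrow0$.

(F2) The Efron--Stein inequality \citep[Theorem~3.1]{blm2013} gives
\[
 \Var(Z)\le\sum_i\EE(Z^{(i)}-Z)_+^2,\qquad \Var(Z)\le\sum_i\EE(Z-Z^{-i})^2 .
\]
Here $Z^{(i)}$ is computed with $O_i$ replaced by an independent copy $O_i'$, and $Z^{-i}$ is any square-integrable statistic that does not involve $O_i$.

\section{Proof of Theorem~\ref{thm:main}}

Enlarge $B$ so that $B\ge A$. By (F1) and the definition of the slack,
\begin{equation}
 [f-\hat\eta_k]_k^2\le2B\{M_k(f)-M_k(\hat\eta_k)\}+\hat\rho_k^2,\qquad f\in\cF_k .
 \label{eq:growth}
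\end{equation}

\paragraph{Step 1: the coupled problem.}
For $f=(f_1,f_2)\in\cF_1\times\cF_2$ put
\[
 J(f)=\frac{M_1(f_1)}{r_1^2}+\frac{M_2(f_2)}{r_2^2},\qquad
 S(f)=\frac{\cR(f)}{r_1r_2},\qquad Z_t=\min_f\{J(f)+tS(f)\}.
\]
Let $f_t$ attain $Z_t$. We do not need this problem to be convex. Define $x,y,z\in\mathbb R^2$ by
\[
 x_k=[f_k-\hat\eta_k]_k/r_k,\qquad y_k=\|\hat\eta_k-\eta_k^0\|/r_k,\qquad z_k=\hat\rho_k/r_k,
\]
so that $\EE y_k^4\le B$. By \eqref{eq:growth}, $J(f)-Z_0\ge(|x|^2-|z|^2)/(2B)$. Expanding the inner product gives
\[
 |S(f)-S(\hat\eta)|\le B^2(x_1y_2+x_2y_1+x_1x_2)\le B^2\bigl(|x||y|+|x|^2/2\bigr).
\]
Let $0\le t\le t_0:=1/(4B^3)$. Then $tB^2|x|^2/2\le|x|^2/(8B)$ and $tB^2|x||y|\le|x|^2/(8B)+2B^5t^2|y|^2$. Hence
\[
 (J+tS)(f)-(J+tS)(\hat\eta)\ge\frac{|x|^2}{4B}-\frac{|z|^2}{2B}-2B^5t^2|y|^2 .
\]
At $f=f_t$ the left side is nonpositive. With $x$ evaluated at $f_t$, it follows that
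\begin{equation}
 |x|^2\le2|z|^2+|y|^2,\qquad
 0\le Z_0+tS(\hat\eta)-Z_t\le|z|^2+2B^5t^2|y|^2 .
 \label{eq:quot}
\end{equation}

\paragraph{Step 2: concentration of the optimal value.}
Put
\[
 \epsilon^2=\sum_{k=1}^2\frac{q_k/\sqrt n+\rho_k^2}{r_k^2}.
\]
We show that $\Var\{S(\hat\eta)\}\le C\epsilon^2$, which becomes \eqref{eq:main} on multiplying by $nr_1^2r_2^2$. If $\epsilon>1$, this follows from $\EE S(\hat\eta)^2\le B^4\EE y_1^2y_2^2\le B^5$. So assume $\epsilon\le1$, and note that $\||z|^2\|_{L^2}\le\epsilon^2$.

Let $e_k=f_{t,k}-\eta_k^0$. Since $[e_k]_k\le[\hat\eta_k-\eta_k^0]_k+r_kx_k$, the first part of \eqref{eq:quot} gives $\EE[e_k]_k^2\le Cq_k^2$. The functional $S$ and the penalties do not depend on the data. Evaluating the objective of the modified sample at $f_t$ and using \eqref{eq:centered}, we get
\[
 Z_t^{(i)}-Z_t\le\sum_k\ind\{i\in I_k\}\frac{B}{nr_k^2}\bigl\{|e_k(O_i)|+|e_k(O_i')|\bigr\}.
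\]
Since $O_i'$ is independent of $f_t$, (F2) yields, for $0\le t\le t_0$,
\[
 \Var(Z_t)\le\sum_k\frac{4B^2}{nr_k^4}\EE[e_k]_k^2\le C\sum_k\frac{q_k^2}{nr_k^4}\le C\epsilon^4 .
\]

\paragraph{Step 3: the difference quotient.}
Take $t=t_0\epsilon$. By \eqref{eq:quot} and the triangle inequality for standard deviations,
\[
 t\,\mathrm{sd}\{S(\hat\eta)\}\le\mathrm{sd}(Z_t)+\mathrm{sd}(Z_0)
 +\||z|^2\|_{L^2}+2B^5t^2\||y|^2\|_{L^2}\le C\epsilon^2 .
\]
Dividing by $t$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:slack}}

Write $D(f)=M(f)-M(\hat\eta)$. By (F1), $\|f-\hat\eta\|_n^2\le BD(f)$. Also, $\hat\rho^2\le4B^2$ always.

\paragraph{Part (i).}
Let $P_m$ be the empirical measure of the training set. We apply Theorem~1 of \citet{srebro2010} to the bounded class $\cF-\cF$, with squared loss and zero responses. After the arithmetic--geometric mean inequality, it states that with probability at least $1-\delta$,
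\[
 \|h\|^2\le2P_mh^2+C\{\Rad^2\log^3m+m^{-1}\log(1/\delta)\}\quad\text{for all }h\in\cF-\cF .
\]
For $h=f-\hat\eta$ we have $P_mh^2\le B^2D(f)$. Taking $A\ge2B^2$ and $\delta=n^{-2}$ proves the bound on $\rho$.

For the rates, write $\ell_f(o)=\ell\{f(o),o\}$ for the centered loss and put $\Gamma=\sup_f|(P_m-P_0)\ell_f|$. Applying (F1) to the expected and empirical losses gives $\|\hat\eta-\eta^0\|^2\le BP_0\ell_{\hat\eta}$ and $P_m(\hat\eta-\eta^0)^2\le-BP_m\ell_{\hat\eta}$. Adding these gives $[\hat\eta-\eta^0]^2\le B\Gamma$. Symmetrization and contraction give $\EE\Gamma\le C\Rad$, and (F2) gives $\Var(\Gamma)\le C/n$. Thus $\EE[\hat\eta-\eta^0]^4\le C(\Rad^2+1/n)$.

\paragraph{Part (ii).}
Put $r^2=s\lambda^2$ and work on the event \eqref{eq:lasso}. If $f_v\in\cF-\cF$, then $\|f_v\|\le2B$, so
\begin{equation}
 \|f_v\|^2\le B\|f_v\|_n^2+\min\bigl(B\lambda^2\|v\|_1^2,\,4B^2\bigr)\le CN(v),
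 \label{eq:rsc}
\end{equation}
where $N(v)=\|f_v\|_n^2+\lambda\|v\|_1$. Let $f_\beta\in\cF$, let $v=\beta-\beta^0$, and let $T$ be the support of $\beta^0$. Strong convexity of the loss and the gradient bound give
\[
 M(f_\beta)-M(\eta^0)\ge\|f_v\|_n^2/B+\tfrac\lambda2\|v\|_1-2\lambda\|v_T\|_1 .
\]
By the eigenvalue bound and \eqref{eq:rsc}, $\lambda\|v_T\|_1\le Cr\sqrt{N(v)}$. The right side is therefore at least $N(v)/(4B)-Cr^2$, while the left side is at most $D(f_\beta)$. Hence
\[
 N(\beta-\beta^0)\le C\{D(f_\beta)+r^2\}.
\]
At the minimizer $\hat\beta$, this and \eqref{eq:rsc} give $[\hat\eta-\eta^0]^2\le Cr^2$. For general $\beta$, the triangle inequality gives $\lambda\|\beta-\hat\beta\|_1\le C\{D(f_\beta)+r^2\}$. The first inequality of \eqref{eq:rsc} now shows that
\[
 \|f_\beta-\hat\eta\|^2\le B^2D(f_\beta)+\min\bigl[C\{D(f_\beta)+r^2\}^2,\,4B^2\bigr]\le CD(f_\beta)+Cr^4 .
\]
So $\hat\rho\le Cr^2$ if $A$ is large. The complementary event has probability at most $n^{-4}\le r^8$, and the errors and $\hat\rho$ are bounded on it. The moment bounds follow. \qed

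\section{Proof of Theorem~\ref{thm:cont}}

A superscript $-i$ denotes computation without observation $i$, keeping the normalization $1/n$. Let $E_{k,i}$ be the event in Assumption~\ref{ass:strong}, which does not involve $O_i$. On this event $M_k-\|\cdot\|^2/B$ is also convex. Put $U_k=u_k(\hat\eta_k)$ and $\delta_{k,i}=U_k-U_k^{-i}$, with $\delta_{k,i}=0$ for $i\notin I_k$. Note that $|U_k|\le2B^2$.

Suppose $f$ and $f^{-i}$ are random members of $\cF_k$, where $f^{-i}$ does not involve $O_i$, and put $h_i=f-f^{-i}$. Since $\EE(f^{-i}-\eta_k^0)(O_i)^2=\EE\|f^{-i}-\eta_k^0\|^2$, we have
\begin{equation}
 \frac1n\sum_{i\in I_k}\EE h_i(O_i)^2\le4\,\EE[f-\eta_k^0]_k^2+\frac4n\sum_i\EE\|h_i\|^2 .
 \label{eq:own}
\end{equation}

\subsection*{S3.1\; Deletion effects for a continuous learner}

\begin{lemma}
\label{lem:del}
Let learner $k$ be continuous.
\begin{enumerate}[label=\alph*.]
\item $\sum_i\EE\|\delta_{k,i}\|^2+n\sum_i\EE\|\delta_{k,i}\|^4\le Cq_k$.
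\item Let $G$ and $G^{-i}$ be $L^2(P_0)$-valued statistics with norms at most $2B^2$, where $G^{-i}$ does not involve $O_i$. Then
\[
 n\sum_i\EE\ip{G^{-i}}{\delta_{k,i}}^2\le C\Bigl\{\EE\|G\|^2+\sum_i\EE\|G-G^{-i}\|^2+\frac1n\Bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $k$ and restrict sums to $i\in I$.

(a) Put $h_i=\hat\eta-\hat\eta^{-i}$. On $E_i$, (F1) and $M(\hat\eta)\le M(\hat\eta^{-i})$ give
\[
 \|h_i\|^2/B\le M^{-i}(\hat\eta)-M^{-i}(\hat\eta^{-i})\le\frac2n(|Y_i|+B)\,|h_i(O_i)|.
\]
Since $|h_i|\le2B$ and $E_i^c$ has probability at most $n^{-3}$, we first obtain $\sum_i\EE\|h_i\|^2\le C$. Then \eqref{eq:own} gives $n^{-1}\sum_i\EE h_i(O_i)^2\le Cq^2$. The display also shows that, on $E_i$,
\[
 \|h_i\|^2+n\|h_i\|^4\le Cn^{-1}(1+|Y_i|)^2|h_i(O_i)|.
\]
Sum over $i$ and apply Cauchy--Schwarz with $\EE Y_i^4\le B$. The exceptional events add at most $C/n$. Since $\|\delta_i\|\le B\|h_i\|$, this proves (a).

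(b) For squared loss, $E_i$ depends only on the covariates. Fix covariates for which some $E_i$ holds. Let $f,f'$ be the fits for response vectors $y,y'$, and put $h=f-f'$. Adding the two instances of (F1) gives
\[
 \max\bigl(\|h\|^2/B,\ \|h\|_n^2\bigr)\le\frac1n\sum_j(y_j-y_j')h(X_j)\le n^{-1/2}|y-y'|\,\|h\|_n .
\]
Hence $\|h\|^2\le B|y-y'|^2/n$, and $y\mapsto U$ is Lipschitz into $L^2(P_0)$ with squared constant $B^3/n$. A Lipschitz map from a Euclidean space to a Hilbert space is differentiable almost everywhere, and the responses have a joint conditional density. So, almost surely on $\bigcup_iE_i$,
\begin{equation}
 \sum_i\ip{G}{\partial_iU}^2\le B^3\|G\|^2/n,\qquad\|\partial_iU\|^2\le B^3/n .
 \label{eq:jac}
\end{equation}

Next let $F$ be a real Lipschitz function, and let $\bar F$ be its Lebesgue average on $\cZ$. With expectations conditional on $X_i$, the density bound gives, for $s\in\cZ$,
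\[
 |F(s)-\bar F|^2\le2B\int_{\cZ}F'^2\le2B^2\EE F'(Y_i)^2,\qquad
 |\bar F-\EE F(Y_i)|^2\le B^2\Var F(Y_i).
\]
Together with the Poincar\'e inequality in Definition~\ref{def:cont}, these imply
\begin{equation}
 \EE\bigl[\{F(Y_i)-F(s)\}^2\mid X_i\bigr]\le C\,\EE\{F'(Y_i)^2\mid X_i\}.
 \label{eq:hardy}
\end{equation}

Condition on $X_i$ and on all observations other than $O_i$, and suppose $E_i$ holds. Put $s=\hat\eta^{-i}(X_i)\in\cZ$. If $Y_i$ is replaced by $s$, the $i$th loss term is nonnegative and vanishes at $\hat\eta^{-i}$. So $\hat\eta^{-i}$ minimizes the resulting full objective, whose minimizer is unique in $L^2(P_0)$. Thus $U=U^{-i}$ at $y_i=s$. Apply \eqref{eq:hardy} to $\ip{G^{-i}}{U}$ as a function of $y_i$, and take expectations:
\begin{align*}
 \EE\,\ind_{E_i}\ip{G^{-i}}{\delta_i}^2
 &\le C\,\EE\,\ind_{E_i}\ip{G^{-i}}{\partial_iU}^2\\
 &\le C\,\EE\,\ind_{E_i}\bigl\{\ip{G}{\partial_iU}^2+\|G-G^{-i}\|^2\|\partial_iU\|^2\bigr\}.
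\end{align*}
Sum over $i$, use \eqref{eq:jac}, and multiply by $n$. The exceptional events again add at most $C/n$.
\end{proof}

\subsection*{S3.2\; Two continuous learners}

We have
\[
 R-R^{-i}=\ip{U_2^{-i}}{\delta_{1,i}}+\ip{U_1^{-i}}{\delta_{2,i}}+\ip{\delta_{1,i}}{\delta_{2,i}}.
\]
Apply Lemma~\ref{lem:del}(b) to the first two terms, with $G=U_2$ and $G=U_1$ respectively, and bound its right side by part (a). The square of the third term is at most $\|\delta_{1,i}\|^4+\|\delta_{2,i}\|^4$, so part (a) covers it too. Hence $n\sum_i\EE(R-R^{-i})^2\le C(q_1+q_2)$, and (F2) proves Theorem~\ref{thm:cont}(ii).

\subsection*{S3.3\; One continuous learner}

Here we perturb only the first objective, in the random direction $U_2$. Put
\[
 H_t(f)=M_1(f)+t\ip{u_1(f)}{U_2},\qquad H_t^{-i}(f)=M_1^{-i}(f)+t\ip{u_1(f)}{U_2^{-i}} .
\]
Let $f_t,f_t^{-i}$ be their minimizers over $\cF_1$, and let $Z_t,Z_t^{-i}$ be the minimum values. We consider
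\[
 0\le t\le t_*:=\frac1{2B^4}\min\Bigl\{1,\frac{(q_1/\sqrt n)^{1/2}}{r_2}\Bigr\},
\]
so that $tr_2\le q_1$.

\paragraph{Step 1: the difference quotient.}
On $E_{1,1}$, (F1) and $H_t(f_t)\le H_t(\hat\eta_1)$ give
\[
 [f_t-\hat\eta_1]_1^2/(2B)\le M_1(f_t)-M_1(\hat\eta_1)\le tB\|f_t-\hat\eta_1\|\,\|U_2\|.
\]
Thus $[f_t-\hat\eta_1]_1\le2B^2t\|U_2\|$ on that event, and consequently $\EE[f_t-\eta_1^0]_1^2\le Cq_1^2$. On every sample, $0\le Z_0+tR-Z_t\le tB\|f_t-\hat\eta_1\|\,\|U_2\|$. Therefore
\begin{equation}
 \|Z_0+tR-Z_t\|_{L^2}\le C(t^2r_2^2+tn^{-3/2}).
 \label{eq:quot2}
\end{equation}

\paragraph{Step 2: stability of the perturbed fit.}
The map $f\mapsto\ip{u_1(f)}{U_2^{-i}}+B^3\|f\|^2$ is convex, because $\partial_zu_1$ is $B$-Lipschitz and $|U_2^{-i}|\le2B^2$. So $H_t^{-i}-\|\cdot\|^2/(2B)$ is convex on $E_{1,i}$. Put $h_i=f_t-f_t^{-i}$, $\chi_i=\ind\{i\in I_1\}$ and
\[
 \Lambda_i(f)=H_t(f)-H_t^{-i}(f)=\frac{\chi_i}n\,\ell_1\{f(O_i),O_i\}+t\ip{u_1(f)}{\delta_{2,i}} .
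\]
On $E_{1,i}$, (F1) and the optimality of $f_t$ give
\[
 \frac{\|h_i\|^2}{2B}\le\Lambda_i(f_t^{-i})-\Lambda_i(f_t)
 \le\frac{B\chi_i}n|h_i(O_i)|+tB\|h_i\|\,\|\delta_{2,i}\| .
\]
Hence $\|h_i\|^2\le C\{\chi_i|h_i(O_i)|/n+\|\delta_{2,i}\|^2\}$ there. With Lemma~\ref{lem:del}(a), this gives $\sum_i\EE\|h_i\|^2\le C$. Applying \eqref{eq:own} and substituting back, we obtain
\begin{equation}
 \frac1n\sum_i\chi_i\EE h_i(O_i)^2\le Cq_1^2,\qquad
 \sum_i\EE\|h_i\|^2+n\sum_i\EE\|h_i\|^4\le C(q_1+q_2).
 \label{eq:stab}
\end{equation}

\paragraph{Step 3: concentration.}
On every sample, $\Lambda_i(f_t)\le Z_t-Z_t^{-i}\le\Lambda_i(f_t^{-i})$. With $G=u_1(f_t)$ and $G^{-i}=u_1(f_t^{-i})$, \eqref{eq:centered} gives
\[
 |Z_t-Z_t^{-i}|\le\frac{B\chi_i}n\bigl\{|(f_t-\eta_1^0)(O_i)|+|h_i(O_i)|\bigr\}
 +t|\ip{G^{-i}}{\delta_{2,i}}|+tB\|h_i\|\,\|\delta_{2,i}\| .
\]
By (F2), Step 1, \eqref{eq:stab} and both parts of Lemma~\ref{lem:del},
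\[
 n\Var(Z_t)\le Cq_1^2+Ct^2(q_1+q_2),\qquad0\le t\le t_* .
\]
Use this at $t=0$ and $t=t_*$, together with \eqref{eq:quot2}, to get
\[
 n\Var(R)\le C\bigl(q_1^2/t_*^2+nt_*^2r_2^4+q_1+q_2\bigr).
\]
Finally, $q_1^2/t_*^2\le C(q_1^2+\sqrt n\,q_1r_2^2)$ and $nt_*^2r_2^4\le\sqrt n\,q_1r_2^2$. This proves Theorem~\ref{thm:cont}(i). \qed

\section{Proof of Theorem~\ref{thm:sand}}

Let $P_v$ be the empirical measure of fold $v$. By Assumption~\ref{ass:score}, the remainder in \eqref{eq:vm} is
\begin{equation}
 \Rrem=\frac1K\sum_v\cR(\hat\eta^{(v)})+s_n,\qquad
 s_n=\frac1K\sum_v(P_v-P_0)(d_{\hat\eta^{(v)}}-d_{\eta^0}).
 \label{eq:cf}
\end{equation}
Conditioning each summand of $s_n$ on its own training sample gives $\EE s_n=0$ and $n\EE s_n^2\le C(r_1^2+r_2^2)\to0$. The same conditioning shows that the empirical mean square of the differences between fitted and true scores has expectation tending to zero. With the fourth-moment bound on $D^*$, this gives $n\VarSand\to_P\sigIF$. So far we have used only Assumptions~\ref{ass:rate} and~\ref{ass:score} with $r_1+r_2\to0$.

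By hypothesis, each $\cR(\hat\eta^{(v)})$ has standard deviation $o(n^{-1/2})$. Hence $n\Var(\Rrem)\to0$, and
\[
 \sqrt n(\hat\Psi-\EE\hat\Psi)=\sqrt n\bar D_n+o_{L^2}(1).
\]
It follows that $n\Var(\hat\Psi)\to\sigIF$. Lyapunov's theorem and Slutsky's lemma give the normal limit. Convergence of distribution functions to $\Phi$ is uniform, so the coverage formula holds even when $\beta_n$ is unbounded. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Step 1: the learners.}
The second learner supplies only a bias: its class is the single function $r_2\ind_{[1/2,1]}$. For the first learner, let $0<\theta\le1$ and put
\[
 b=\tfrac18\min(q_1,\sqrt n\,r_1^2),\qquad
 \tau=\theta\sqrt b\,n^{-1/4},\qquad\gamma=\frac{\tau}{b\sqrt n}.
\]
Then $n^{-1/2}/8\le b\le1/8$, $\tau\le\min(\theta,r_1)$, $\gamma\sqrt n\le3\theta$ and $nr_2^2\tau^2=\theta^2\kappa_n/8$.

Divide $[0,1/2)$ into $m=n^5$ equal cells. For $w\in\mathbb R^m$, let $f_w$ equal $w_j$ on cell $j$ and $a(w)=\gamma\sum_jw_j$ on $[1/2,1]$. Use squared loss with
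\[
 \cF_1=\{f_w:\|w\|_\infty\le b,\ |a(w)|\le1\},\qquad\Omega_1(f_w)=\|w\|_1/n+\|f_w\|^2 .
\]
The ridge term makes the minimizer unique, makes Assumption~\ref{ass:strong} hold on every sample, and gives $\rho_1=0$. Assumption~\ref{ass:score} holds because all fits are bounded by one.

\paragraph{Step 2: the fit.}
Fix a training set $I$. Let $N_j$ and $S_j$ be the number and the sum of the training responses $Y_{1i}$ in cell $j$, with $j=0$ denoting $[1/2,1]$. Then $nM_1(f_w)=|I|+H(w)+Q\{a(w)\}$, where
\[
 H(w)=\sum_{j=1}^m\Bigl\{\Bigl(N_j+\frac n{2m}\Bigr)w_j^2-2S_jw_j+|w_j|\Bigr\},\qquad
 Q(a)=\Bigl(N_0+\frac n2\Bigr)a^2-2S_0a .
\]
Let $E$ be the event that none of the $m$ cells contains two of the $n$ observations. It has probability at least $1-n^{-3}$. On $E$, put $w_j^*=bS_j$ for $1\le j\le m$. If $S_j=1$, the $j$th summand of $H$ has slope at most $4b-1\le-1/2$ on $[-b,b]$. The case $S_j=-1$ is symmetric, and the summand for an empty cell is at least $|w_j|$. Therefore
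\begin{equation}
 H(w)-H(w^*)\ge\tfrac12\|w-w^*\|_1\qquad\text{whenever }\|w\|_\infty\le b .
 \label{eq:vertex}
\end{equation}
Moreover, $a^*:=a(w^*)=\tau W_I/\sqrt n$, where $W_I=\sum_{i\in I}Y_{1i}\ind\{X_i<1/2\}$.

Suppose in addition that
\begin{equation}
 \max(|W_I|,|S_0|)\le\sqrt n/(18\theta).
 \label{eq:good}
\end{equation}
Then $|a^*|\le1$, so $w^*$ is feasible, and
\[
 \gamma|Q'(a^*)|\le3n\gamma|a^*|+2\gamma|S_0|
 \le\frac{3\theta^2|W_I|+6\theta|S_0|}{\sqrt n}\le\frac12 .
\]
Convexity of $Q$ gives $Q\{a(w)\}-Q(a^*)\ge-\|w-w^*\|_1/2$. By \eqref{eq:vertex}, the minimizer is $\hat w=w^*$, so $\hat a:=a(\hat w)$ equals $\tau W_I/\sqrt n$. By Chebyshev's inequality, \eqref{eq:good} fails with probability at most $C\theta^2$.

\paragraph{Step 3: the rates.}
On $E$ we always have $|\hat a|\le|a^*|+4|S_0|/n$. This is immediate if $|a^*|>1$. Otherwise $w^*$ is feasible and minimizes $H$, so $Q(\hat a)\le Q(a^*)$. Then $|\hat a-a_0|\le|a^*-a_0|$, where $a_0=S_0/(N_0+n/2)$ minimizes $Q$, and the claim follows. Since $|\hat a|\le1$ off $E$,
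\begin{equation}
 \|\hat a\|_{L^4}\le C(\tau+n^{-1/2})\le Cr_1 .
 \label{eq:amoment}
\end{equation}
Comparison with $w=0$ gives $\|\hat w\|_1\le n$. Hence $\|\hat\eta_1\|^2\le\hat a^2+n/m$ and $\|\hat\eta_1\|_{n,1}^2\le\hat a^2+b^2$. Assumption~\ref{ass:rate} follows, with a constant that does not depend on $\theta$.

\paragraph{Step 4: the cross-fitted remainder.}
In fold $v$ the bilinear remainder is $r_2\hat a^{(v)}/2$. It changes sign when all the $Y_{1i}$ do, so it has mean zero. It does not involve the $Y_{2i}$, so it is uncorrelated with $\bar D_n=n^{-1}\sum_iY_{1i}Y_{2i}$. The first paragraph of Supplement S4 now gives the statements about the mean, the cross term and the sandwich.

Each observation lies in $K-1$ training sets. By \eqref{eq:cf}, we can write $\Rrem=L_n+\Xi_n+s_n$, where
\[
 L_n=\frac{r_2\tau(1-1/K)}{2\sqrt n}\sum_{i=1}^nY_{1i}\ind\{X_i<1/2\},\qquad
 n\Var(L_n)=\frac{(1-1/K)^2\theta^2\kappa_n}{64},
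\]
and $\Xi_n=0$ when $E$ holds and \eqref{eq:good} holds for every training set. Cauchy--Schwarz and \eqref{eq:amoment} give
\[
 n\EE\Xi_n^2\le C(\theta^2\kappa_n+r_2^2)(\theta+n^{-3/2}).
\]
For a sufficiently small fixed $\theta$, this is at most $n\Var(L_n)/4$ for large $n$, because $r_2\to0$ and $\kappa_n$ is bounded below. Since $n\EE s_n^2\to0$, part (i) follows.

For part (ii), take $\theta^2=64c_R/\{(1-1/K)^2\kappa_n\}$, which tends to zero. Then $n\EE\Xi_n^2\to0$, and
\[
 \sqrt n\{\hat\Psi-\Psi(P_0)\}=\frac1{\sqrt n}\sum_{i=1}^n
 \bigl[Y_{1i}Y_{2i}+\sqrt{2c_R}\,Y_{1i}\ind\{X_i<1/2\}\bigr]+o_{L^2}(1).
\]
The two terms in each summand are uncorrelated, with variances $1$ and $c_R$. The central limit theorem completes the proof. \qed

\section{Proof of Proposition~\ref{prop:stack}}

Fix one nuisance and omit $k$. Let $e_l=\hat\eta_l-\eta^0$ be the errors of its library members, and put $\hat G_{lj}=\ip{e_l}{e_j}$ and $G=\EE\hat G$. Theorem~\ref{thm:main} allows the two learners to have the same target, and even to coincide. With $u(z,o)=z-\eta^0(o)$, Corollary~\ref{cor:boundary}(i) gives $\|\hat G_{lj}-G_{lj}\|_{L^2}=o(n^{-1/2})$.

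Let $P_V$ be the hold-out empirical measure. Up to a term that does not depend on the weights $a$, the stacking criterion on the simplex is
\[
 \hat Q(a)=\sum_{l,j}a_la_jP_V(e_le_j)-2\sum_la_lP_V\{(Y-\eta^0)e_l\}.
\]
Given the training data, $P_V(e_le_j)-\hat G_{lj}$ and $P_V\{(Y-\eta^0)e_l\}$ are centered, with variances at most $C\|e_l\|^2/n$. Their $L^2$ norms are therefore $O(n^{-3/4})$. So there is a random variable $\Gamma$, with $\|\Gamma\|_{L^2}=o(n^{-1/2})$, that bounds both $\sup_a|\hat Q(a)-a^\top Ga|$ and $\max_{l,j}|\hat G_{lj}-G_{lj}|$.

Let $\hat a$ be the stacking weights, and let $a^*$ be a deterministic minimizer of $a^\top Ga$ on the simplex. By (F1), $(\hat a-a^*)^\top G(\hat a-a^*)\le2\Gamma$. Since $\|\hat a-a^*\|_1\le2$, it follows that
\[
 \Bigl\|\sum_l(\hat a_l-a_l^*)e_l\Bigr\|^2\le6\Gamma .
\]
Do this for both nuisances, and let $\Gamma$ now be the larger of the two variables. Replacing both sets of stacking weights by their deterministic versions changes $R$ by at most $C\sqrt\Gamma\max\|e_l\|$, where the maximum is over both libraries. By Cauchy--Schwarz, this change has second moment at most $C\|\Gamma\|_{L^2}n^{-1/2}=o(n^{-1})$.

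It remains to treat the deterministic weights. Regard library $k$ as one $\mathbb R^L$-valued convex learner, with the product class and the summed losses and penalties, and with the common training set of its members. Its squared errors and squared slack are the sums of those of the members. If the members have different training sets, define $\|f\|_{n,k}^2$ as the sum of their in-sample squared norms. Then \eqref{eq:growth} and the Efron--Stein bound in Supplement S1 hold member by member, so that proof is unchanged apart from a factor depending on $L$. The map $z\mapsto u_k(a_k^{*\top}z,o)$ is $B$-Lipschitz and vanishes at the truth. Corollary~\ref{cor:boundary}(i) therefore applies, which proves the first claim.

For selection, use the law in Theorem~\ref{thm:sharp} with both responses binary, and a hold-out set of odd size. Let the first library consist of the two constants $\pm n^{-1/4}$, and let every member of the second be the constant $n^{-1/4}$. These are convex learners with singleton classes. Selection follows the sign of the hold-out sum of the $Y_{1i}$, so $R=\pm n^{-1/2}$ with equal probabilities. \qed

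\end{document}
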